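# A short proof of oracle efficiency for spline-backfitted kernel smoothing of additive models

Claude

*Autonomous unpublished manuscript*

**Short Running Title.** Oracle Efficiency of Spline Backfitting

The spline-backfitted kernel and local linear estimators of Wang and Yang recover one component of an additive model by smoothing the partial residuals of a constant spline fit. We give a short proof of their oracle efficiency. The setting is an i.i.d. sample of fixed dimension, with Lipschitz components and kernel, a design density bounded away from zero and infinity, a bandwidth of order $n^{-1/5}$ and about $n^{2/5}\log n$ knots. Both estimators then lie within $O_p(n^{-2/5}/\log n)$ of their oracle versions, uniformly on $[0,1]$. This bound needs only a bounded conditional error variance, so it contains both the pointwise and the uniform equivalence of the original paper. Asymptotic normality follows under the original assumptions. The extreme value limit behind the confidence band is proved for normal errors, with a bias correction and an additional Lipschitz condition. Examples show that it can fail if either amendment is dropped.

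*Keywords:* B spline; confidence band; local linear estimator; Nadaraya-Watson estimator; normal equations; summation by parts

## 1. Introduction

Additivity is a standard way to keep nonparametric regression tractable when there are several predictors; see Hastie and Tibshirani (1990). One observes an i.i.d. sample $\{Y_i,\mathbf X_i\}_{i=1}^n$, with $\mathbf X_i=(X_{i1},\dots,X_{id})\in[0,1]^d$, from

$$Y=m(\mathbf X)+\sigma(\mathbf X)\varepsilon,\qquad m(\mathbf x)=c+\sum_{\alpha=1}^d m_\alpha(x_\alpha),\qquad Em_\alpha(X_\alpha)=0. \tag{1.1}$$

The dimension $d\ge2$ is fixed. An oracle who knew $c,m_2,\dots,m_d$ could subtract them from $Y$ and estimate $m_1$ by univariate smoothing.

Stone (1985) showed that splines attain the univariate rate in (1.1). Linton (1997) matched the oracle at a point by subtracting pilot estimates of the other components. Two-step results for other pilots are due to Horowitz and Mammen (2004), Horowitz, Klemelä and Mammen (2006) and, in high dimensions with normal errors, Gregory, Mammen and Wahl (2021). Smooth backfitting is a parallel approach, introduced by Mammen, Linton and Nielsen (1999), for which Kim and Choi (2026) give bias-corrected confidence bands.

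Wang and Yang (2009), hereafter WY, use an undersmoothed constant spline as the pilot. We follow the manuscript version of their paper. Their Theorem 1 states that the resulting estimators differ from the oracle smoothers by $o_p(n^{-2/5})$ at each point. Their Theorem 2 makes this uniform when the errors are normal. The proof takes twelve lemmas, dealing with a centered spline basis, its inverse Gram matrix, moments of kernel-spline products and discretization. Wang and Yang (2007) use a similar scheme to obtain the uniform statement for the kernel estimator with mixing data, assuming error moments of order above $5/2$.

Our proof separates the kernel from the spline. Summation by parts reduces the problem to averages of the pilot error over short intervals. By the normal equations, each such average equals an average of the regression errors with *bounded* weights, plus a term of the order of the spline approximation error. The sample meets intervals in at most $n^2$ ways, so uniformity costs only a factor $\sqrt{\log n}$. None of the four devices listed above is needed. The only outside results used for the equivalence are Chernoff's binomial bound and the $n^{-1/2}$ rate of the empirical distribution function. One argument covers every $d$, both smoothers and both theorems, with second moments in place of normality.

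Several ingredients are borrowed. Representing a linear functional of a series estimator by an inner product is standard; see Newey (1997). The first step of Lemma A.1 is an empirical version of a norm inequality of Stone (1985). Its last step, which passes from an integral bound to a uniform one through the backfitting equations, is a device of Mammen, Linton and Nielsen (1999). Huang (2003) based local spline asymptotics on sup-norm stability, and expansions with bounded weights appear for smooth backfitting in Mammen and Park (2005). The maximal inequality in Subsection A.1 is a form of Nemirovski's inequality; see Dümbgen, van de Geer, Veraar and Wellner (2010). Our contribution is the reduction that makes these elementary tools sufficient.

Section 2 states the results, Section 3 gives the decomposition, and Section 4 concludes. Subsections A.1 to A.3 of the Appendix complete the proof of oracle efficiency. Subsections A.4 and A.5 concern only the univariate oracle smoothers. WY take their limit laws from the literature. We derive them because one needs correction.

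## 2. The SBK and SBLL estimators

Divide $[0,1]$ into $N+1$ bins of length $H=(N+1)^{-1}$. A *slab* in direction $\alpha$ is the set of $\mathbf x\in[0,1]^d$ whose coordinate $x_\alpha$ lies in a given bin. The indicators of all slabs span the space $G$ of additive constant splines. Write $E_ng=n^{-1}\sum_i g(\mathbf X_i)$, $P_n(A)=E_n1_A$ and $e_i=\sigma(\mathbf X_i)\varepsilon_i$.

The pilot $\hat m$ minimizes $\sum_i\{Y_i-g(\mathbf X_i)\}^2$ over $g\in G$. Decompose it as $\hat m=\hat c+\sum_\alpha\hat m_\alpha$ with $E_n\hat m_\alpha=0$. Since $1\in G$, the constant $\hat c$ is the mean of the $Y_i$. The pseudo-responses and the oracle responses are

$$\hat Y_{i1}=Y_i-\hat c-\sum_{\alpha\ge2}\hat m_\alpha(X_{i\alpha}),\qquad Y_{i1}=Y_i-c-\sum_{\alpha\ge2}m_\alpha(X_{i\alpha}).$$

Given a kernel $K$, a bandwidth $h$ and $x\in[0,1]$, put $u_i=(X_{i1}-x)/h$, $K_j(u)=u^jK(u)$ and $s_j=s_j(x)=(nh)^{-1}\sum_iK_j(u_i)$. Define

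$$w_i(x)=\frac{p_0K_0(u_i)+p_1K_1(u_i)}{nh},\qquad \hat m_*(x)=\sum_iw_i(x)\hat Y_{i1},\qquad \tilde m_*(x)=\sum_iw_i(x)Y_{i1}. \tag{2.1}$$

With $(p_0,p_1)=(1/s_0,0)$, these are the spline-backfitted kernel (SBK) estimator and the oracle Nadaraya-Watson smoother. With $(p_0,p_1)=(s_2,-s_1)/(s_0s_2-s_1^2)$, they are the spline-backfitted local linear (SBLL) estimator and the oracle local linear smoother. The star stands for either case. Weights are set to zero where a denominator vanishes.

The following assumptions are those of WY.

- **(A1)** Every $m_\alpha$ is Lipschitz with constant $C_\infty$, and $m_1$ is twice continuously differentiable on $[0,1]$.
- **(A2)** Given the predictors, the $\varepsilon_i$ are i.i.d. from a fixed law with mean 0 and variance 1. The function $\sigma$ is continuous on $[0,1]^d$, with maximum $C_\sigma$.
- **(A2′)** The law in (A2) is standard normal.
- **(A3)** The density $f$ of $\mathbf X$ is continuous, and $0<c_f\le f\le C_f<\infty$ on $[0,1]^d$.
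- **(A4)** The kernel $K$ is a symmetric probability density, Lipschitz on $[-1,1]$ and zero elsewhere.
- **(A5)** $h\asymp n^{-1/5}$.
- **(A6)** $N\asymp n^{2/5}\log n$.
- **(A7)** The density $f_1$ of $X_1$ is continuously differentiable on $[0,1]$.

Let $\mu_2=\int u^2K(u)\,du$. Put $b_*=\mu_2m_1''/2$ for SBLL and $b_*=\mu_2(m_1''/2+m_1'f_1'/f_1)$ for SBK, and let

$$v^2(x)=\|K\|_2^2\,E\{\sigma^2(\mathbf X)\mid X_1=x\}/f_1(x).$$

The expectation in WY's formula for $v^2$ is to be read as this conditional one, as in Wang and Yang (2007).

**Theorem 1.** *Under (A1) to (A6), both estimators satisfy*

$$\sup_{x\in[0,1]}|\hat m_*(x)-\tilde m_*(x)|=O_p\Big(H+\sqrt{n^{-1}\log n}\Big)=O_p\big(n^{-2/5}/\log n\big). \tag{2.2}$$

*Moreover, for each $x\in(0,1)$, with (A7) added in the SBK case,*

$$\sqrt{nh}\,\{\hat m_*(x)-m_1(x)-b_*(x)h^2\}\xrightarrow{D}N\{0,v^2(x)\}. \tag{2.3}$$

For confidence bands, let $D$ be either $[0,1]$ or $[h,1-h]$. For functions $g$ and $\beta$, possibly random and dependent on $n$, put

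$$M_n(g,\beta)=\sup_{x\in D}\frac{\sqrt{nh}}{v(x)}\,|g(x)-m_1(x)-\beta(x)|.$$

Let $\beta_n(x)=\sum_iw_i(x)m_1(X_{i1})-m_1(x)$ be the conditional bias of the oracle smoother, and let $a_n=\{\log(h^{-2})\}^{1/2}$.

**Theorem 2.** *Assume (A1) to (A6), and that $v>0$ on $[0,1]$.*

*(i) For any bounded $\beta$, $\;a_n\{M_n(\hat m_*,\beta)-M_n(\tilde m_*,\beta)\}\to0$ in probability.*

*(ii) Assume also (A2′), that $K(\pm1)=0$, and that $f_1$ and $v$ are Lipschitz. Put $\lambda=\|K'\|_2^2/\|K\|_2^2$ and $d_n=a_n+a_n^{-1}\log\{\sqrt\lambda/(2\pi)\}$. Then for every $z$,*

$$P\big[a_n\{M_n(\hat m_*,\beta_n)-d_n\}<z\big]\to\exp(-2e^{-z}). \tag{2.4}$$

*Thus, for $0<\gamma<1$, the band*

$$\hat m_*(x)-\beta_n(x)\pm\frac{v(x)}{\sqrt{nh}}\Big[d_n-a_n^{-1}\log\big\{-\tfrac12\log(1-\gamma)\big\}\Big]$$

*covers $m_1$ on $D$ with probability tending to $1-\gamma$.*

**Remark 1.** Theorem 1 contains Theorem 1 of WY. It also contains the uniform equivalence in their Theorem 2, without (A2′). The first bound in (2.2) uses (A6) only through $H\le h$ and $nH^2/\log n\to\infty$. Of the errors, it uses only conditional independence, zero means and bounded variances.

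**Remark 2.** As a consequence of the uniform equivalence, WY state (2.4) with $0$ in place of $\beta_n$ and without the Lipschitz condition. (They use $v>0$ and $K(\pm1)=0$ implicitly.) In that form the limit is false, even for the oracle. Subsection A.5 gives a counterexample for each omission. Part (i) with $\beta=0$ shows that their form holds for the two-step estimator exactly when it holds for the oracle. For SBLL with linear $m_1$, which is the null hypothesis of their linearity test, $\beta_n\equiv0$ with probability tending to one, so no bias correction is needed.

## 3. Decomposition

From now on $n$ is so large that $H\le h\le1/2$. A *window* is an interval of length at most $2h$. The letter $C$ denotes nonrandom constants that do not depend on $n$, $x$ or the window.

We first remove the kernel. By (A4), for $0\le j\le3$ and all real $u$,

$$K_j(u)=K_j(-1)1_{[-1,1]}(u)+\int_{-1}^1K_j'(s)1_{[s,1]}(u)\,ds.$$

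Integrating against a finite signed measure $\nu$ gives the summation by parts bound

$$\Big|\int K_j\Big(\frac{t-x}h\Big)\nu(dt)\Big|\le C\sup_{I\subset[x-h,x+h]}|\nu(I)|, \tag{3.1}$$

where $I$ runs over intervals. Now $Y_{i1}-\hat Y_{i1}=r(\mathbf X_i)$ with $r=(\hat m-\hat m_1)-(m-m_1)$. Give $\nu$ the mass $r(\mathbf X_i)/(nh)$ at each $X_{i1}$. Then (2.1) and (3.1) yield

$$\sup_x|\hat m_*(x)-\tilde m_*(x)|\le C\sup_x(|p_0|+|p_1|)\cdot\sup_I\big|h^{-1}E_n\{1_I(X_1)\,r\}\big|, \tag{3.2}$$

the last supremum being over windows. The first factor is $O_p(1)$ by Lemma A.2.

For the second factor, define a linear map on additive functions by

$$T(g_1+\dots+g_d)=E_ng_1+g_2+\dots+g_d,$$

where $g_\alpha$ depends on $x_\alpha$ only. Moving constants between the components does not change the right side, so $T$ is well defined. Since $T\hat m=\hat m-\hat m_1$ and $Tm=m-m_1+E_nm_1$, we have $r=T(\hat m-m)+E_nm_1$.

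**Proposition 1.** *Under (A3), (A5) and (A6), there are events $\Omega_n$, determined by the predictors and with $P(\Omega_n)\to1$, on which the following holds for every window $I$. One has $P_n(X_1\in I)\le Ch$, and there is a unique $\psi_I\in G$ such that*

$$h^{-1}E_n\{1_I(X_1)\,Tg\}=E_n(\psi_Ig)\quad\text{for all }g\in G. \tag{3.3}$$

*Furthermore, $\|\psi_I\|_\infty\le C$.*

Let $\bar m\in G$ be obtained from $m$ by replacing each $m_\alpha$, on each bin, by its value at the left endpoint. Work on $\Omega_n$ and take $g=\hat m-\bar m$ in (3.3). Because $\psi_I\in G$, the normal equations give $E_n(\psi_I\hat m)=n^{-1}\sum_i\psi_I(\mathbf X_i)Y_i$. We obtain the exact decomposition

$$h^{-1}E_n\{1_I(X_1)\,r\}=\mathcal V(I)+\mathcal B(I), \tag{3.4}$$

with the noise and bias terms

$$\mathcal V(I)=n^{-1}\sum_i\psi_I(\mathbf X_i)e_i,$$

$$\mathcal B(I)=E_n\{\psi_I(m-\bar m)\}+h^{-1}E_n\big[1_I(X_1)\{T(\bar m-m)+E_nm_1\}\big].$$

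Set both terms to zero outside $\Omega_n$.

**Proposition 2.** *Under (A2), (A3), (A5) and (A6), $\sup_I|\mathcal V(I)|=O_p(\sqrt{n^{-1}\log n})$.*

**Proposition 3.** *Under (A1), (A3), (A5) and (A6), $\sup_I|\mathcal B(I)|=O_p(H+n^{-1/2})$.*

Together with (3.2) and (3.4), these propositions prove (2.2). If $v>0$, then $v$ is bounded away from zero by continuity, and the triangle inequality gives

$$|M_n(\hat m_*,\beta)-M_n(\tilde m_*,\beta)|\le C\sqrt{nh}\,\sup_x|\hat m_*(x)-\tilde m_*(x)|=O_p(1/\log n).$$

As $a_n\asymp\sqrt{\log n}$, Theorem 2(i) follows. It therefore suffices to check (2.3) and (2.4) with $\tilde m_*$ in place of $\hat m_*$, which is done in Subsection A.4.

## 4. Conclusions

For i.i.d. data under (A1) to (A6), the oracle efficiency of both estimators comes down to the bound $\|\psi_I\|_\infty\le C$. The bound says that each response has influence $O(1/n)$ on a window average of the fitted nuisance components, whereas its influence on the oracle smoother can be of order $1/(nh)$. This one fact controls both the bias and the noise, uniformly over $[0,1]$, and its proof uses only the cell counts of one- and two-dimensional histograms.

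## Appendix

### A.1 Variance reduction

**Proof of Proposition 2.** Condition on a design in $\Omega_n$. By (3.3), $\psi_I$ depends on $I$ only through the set $\{i:X_{i1}\in I\}$, and there are at most $n^2$ such sets. List the vectors $\pm\{\psi_I(\mathbf X_i)\}_{i=1}^n$ as $(c_{ki})_{i=1}^n$, $1\le k\le q$, where $q\le2n^2$. Then $|c_{ki}|\le C$ and $n\sup_I|\mathcal V(I)|=\max_k\sum_ic_{ki}e_i$.

Let $(e_i')$ be an independent copy of $(e_i)$, and let the $\xi_i$ be independent fair signs. By Jensen's inequality and the symmetry of $e_i-e_i'$,

$$E\max_k\sum_ic_{ki}e_i\le E\max_k\sum_ic_{ki}\xi_i(e_i-e_i')\le2E\max_k\sum_ic_{ki}\xi_ie_i.$$

For fixed $(e_i)$ and $t>0$, Jensen's inequality and $\cosh y\le\exp(y^2/2)$ give

$$E_\xi\max_k\sum_ic_{ki}\xi_ie_i\le\frac1t\log\sum_k\prod_i\cosh(tc_{ki}e_i)\le\frac{\log q}t+Ct\sum_ie_i^2.$$

Take $t=\sqrt{n^{-1}\log n}$ and use $Ee_i^2\le C_\sigma^2$. The conditional mean of $\sup_I|\mathcal V(I)|$ is then at most $C\sqrt{n^{-1}\log n}$, and Markov's inequality applies. □

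### A.2 Bias reduction

**Proof of Proposition 3.** By (A1), both $|m-\bar m|$ and $|T(\bar m-m)|$ are at most $dC_\infty H$. Proposition 1 therefore gives $|\mathcal B(I)|\le C(H+|E_nm_1|)$ for all windows. Finally, $E_nm_1$ has mean zero and variance $O(1/n)$. □

### A.3 Technical lemmas

Put $\eta=c_f/(2dC_f)$. Let $\Omega_n$ be the event that

$$|P_n(A\cap B)-P(A\cap B)|\le\eta P(A\cap B)\quad\text{for all slabs }A,B, \tag{A.1}$$

including $A=B$. Here $P(A)$ means $P(\mathbf X\in A)$. Chernoff's bound states that a binomial variable with mean $\mu$ deviates from $\mu$ by more than $\eta\mu$ with probability at most $2\exp(-\eta^2\mu/3)$, for $0<\eta\le1$. A nonempty $A\cap B$ has probability at least $c_fH^2$. Hence, by (A6),

$$P(\Omega_n^c)\le2d^2H^{-2}\exp(-\eta^2c_fnH^2/3)\to0.$$

On $\Omega_n$, slabs $A$ and $B$ in different directions satisfy

$$c_fH/2\le P_n(A)\le2C_fH,\qquad P_n(A\cap B)\le2C_fH^2. \tag{A.2}$$

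**Lemma A.1.** *Under (A3), on $\Omega_n$, the form $(g,\tilde g)\mapsto E_n(g\tilde g)$ is an inner product on $G$, and every $g\in G$ satisfies*

$$\|g\|_\infty\le C\theta,\qquad\text{where }\theta=H^{-1}\max_{A\text{ a slab}}|E_n(g1_A)|.$$

**Proof.** Write $g=\sum_\alpha g_\alpha(x_\alpha)$ with $\int_0^1g_\alpha=0$ for $\alpha\ge2$. These components are orthogonal under Lebesgue measure, so $\|g\|_2^2=\sum_\alpha\|g_\alpha\|_2^2$ in the Lebesgue norm. For a slab $A$ in direction $\alpha$, let $g_A$ be the value of $g_\alpha$ on $A$. Then $g=\sum_Ag_A1_A$, and (A.1) gives

$$|E_ng^2-Eg^2|\le\eta\sum_{A,B}|g_Ag_B|P(A\cap B)=\eta E\Big(\sum_\alpha|g_\alpha|\Big)^2\le\eta dC_f\|g\|_2^2=\frac{c_f}2\|g\|_2^2.$$

Since $Eg^2\ge c_f\|g\|_2^2$, we get $E_ng^2\ge c_f\|g\|_2^2/2$. This proves the first claim.

Let $S=\sum_\alpha\int_0^1|g_\alpha|=H\sum_A|g_A|$. By the Cauchy-Schwarz inequality $S^2\le d\|g\|_2^2$, so

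$$\frac{c_f}{2d}S^2\le E_ng^2=\sum_Ag_AE_n(g1_A)\le S\theta.$$

Thus $S\le2d\theta/c_f$. Distinct slabs in the same direction are disjoint, so for each slab $A$,

$$g_AP_n(A)=E_n(g1_A)-\sum_Bg_BP_n(A\cap B),$$

where $B$ runs over the slabs in the other directions. By (A.2), $|g_A|c_fH/2\le H\theta+2C_fHS$. Hence $|g_A|\le C\theta$, and $\|g\|_\infty\le d\max_A|g_A|\le C\theta$. □

**Proof of Proposition 1.** A window meets at most $2h/H+2\le4h/H$ bins, so (A.2) gives $P_n(X_1\in I)\le8C_fh$. The left side of (3.3) is linear in $g$. By the first claim of Lemma A.1, it has a unique representer $\psi_I\in G$.

Now take $g=1_A$ in (3.3). If $A$ has direction $\alpha\ge2$, then $T1_A=1_A$, and

$$0\le E_n(\psi_I1_A)\le h^{-1}(4h/H)\,2C_fH^2=8C_fH.$$

If $A$ has direction 1, then $T1_A$ is the constant $P_n(A)$, and $0\le E_n(\psi_I1_A)\le16C_f^2H$. Lemma A.1 therefore gives $\|\psi_I\|_\infty\le C$. □

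**Lemma A.2.** *Under (A3) to (A5), with $f_1=0$ outside $[0,1]$,*

$$\sup_{x\in[0,1]}\Big|s_j(x)-\int K_j(u)f_1(x+hu)\,du\Big|=o_p(h),\qquad0\le j\le3, \tag{A.3}$$

*and $\sup_{x\in[0,1]}(|p_0|+|p_1|)=O_p(1)$ for both smoothers.*

**Proof.** In (3.1), let $\nu$ be the empirical law of the $X_{i1}$ minus their true law. Kolmogorov's theorem gives $\sup_I|\nu(I)|=O_p(n^{-1/2})$. As $n^{-1/2}h^{-1}=o(h)$, (A.3) follows.

At least one of $[x-h,x]$ and $[x,x+h]$ lies in $[0,1]$. So for every unit vector $(y_0,y_1)$,

$$\int(y_0+y_1u)^2K(u)f_1(x+hu)\,du\ge c_f\min_\pm\int_0^1(y_0\pm y_1u)^2K(u)\,du.$$

The right side has a positive minimum over the unit circle. By (A.3), with probability tending to one, the smallest eigenvalue of $(s_{j+k})_{j,k=0,1}$ exceeds a positive constant for all $x$. This bounds $1/s_0$. It also bounds the first row of the inverse matrix, which is the local linear pair $(p_0,p_1)$. □

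The proofs of (2.2) and Theorem 2(i) are now complete.

### A.4 Limit laws of the oracle smoothers

The arguments here are the classical univariate ones; compare Bickel and Rosenblatt (1973) and Härdle (1989, 1990). Let $\rho=vf_1/\|K\|_2$, so that $\rho^2(x)=f_1(x)E\{\sigma^2(\mathbf X)\mid X_1=x\}$. This function is continuous. By (2.1),

$$\sqrt{nh}\,\{\tilde m_*(x)-m_1(x)-\beta_n(x)\}=p_0U_0+p_1U_1,\qquad U_j=(nh)^{-1/2}\sum_iK_j(u_i)e_i. \tag{A.4}$$

**Proof of (2.3).** Fix $x\in(0,1)$. By (A.3), $(s_0,s_1,s_2,s_3)\to f_1(x)(1,0,\mu_2,0)$ in probability. Hence $p_0\to1/f_1(x)$, $p_1\to0$ and $\sum_iw_iu_i^2\to\mu_2$ in probability. Also $\sum_i|w_i|=O_p(1)$, and $\sum_iw_i=1$ with probability tending to one. Taylor's formula gives

$$\beta_n(x)=hm_1'(x)\sum_iw_iu_i+\tfrac12h^2m_1''(x)\sum_iw_iu_i^2+o_p(h^2). \tag{A.5}$$

The first sum vanishes for the local linear smoother. For the Nadaraya-Watson smoother it equals $s_1/s_0=h\mu_2f_1'(x)/f_1(x)+o_p(h)$, by (A.3) and Assumption (A7). Thus $\beta_n(x)=b_*(x)h^2+o_p(h^2)$.

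Each $U_j$ is a sum of i.i.d. centered terms, and its variance tends to $\|K_j\|_2^2\rho^2(x)$. For $\delta>0$, the Lindeberg sum for $U_0$ is at most $CE[\varepsilon^21\{C|\varepsilon|>\delta\sqrt{nh}\}]$, which tends to zero. So (A.4) converges in law to $N\{0,v^2(x)\}$. Since $\sqrt{nh}\,h^2=O(1)$, this and (2.2) prove (2.3). □

For (2.4) we quote a theorem on Gaussian extremes; see the appendix of Bickel and Rosenblatt (1973), or Chapters 8 and 11 of Leadbetter, Lindgren and Rootzén (1983).

**Theorem A.1.** *Let $\zeta$ be a centered stationary Gaussian process with continuous paths. Suppose its covariance is $1-\lambda t^2/2+o(t^2)$ as $t\to0$, with $\lambda>0$, and vanishes for large $|t|$. Put $a=(2\log L)^{1/2}$. Then, as $L\to\infty$,*

$$P\Big[a\Big\{\sup_{[0,L]}|\zeta|-a-a^{-1}\log\frac{\sqrt\lambda}{2\pi}\Big\}<z\Big]\to\exp(-2e^{-z}).$$

**Proof of Theorem 2(ii).** Let $Q_n(t)=E_n\{\sigma^21(X_1\le t)\}$ and $Q(t)=\int_0^t\rho^2$. By (A2′), given the predictors, the process $n^{-1/2}\sum_{X_{i1}\le t}e_i$ has the law of $W\{Q_n(t)\}$, where $W$ is an independent Brownian motion. The oracle statistic depends only on this process and the predictors, so we may take the two processes to be equal.

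Chebyshev's inequality on an equally spaced grid of about $n^{1/3}$ points, with monotonicity between them, gives $\sup|Q_n-Q|=O_p(n^{-1/3})$. Brownian paths are Hölder continuous of order $2/5$ on bounded intervals, so $\sup|W(Q_n)-W(Q)|=O_p(n^{-2/15})$.

Write $W\{Q(t)\}=\int_0^t\rho\,d\tilde W$ for a Brownian motion $\tilde W$. Since $\rho$ is Lipschitz, integration by parts gives

$$\Big|\int_I\{\rho-\rho(x)\}\,d\tilde W\Big|\le Ch\sup_{[0,1]}|\tilde W|$$

for all intervals $I\subset[x-h,x+h]\cap[0,1]$. The identity preceding (3.1) may also be integrated against $d\tilde W$. Since $h^{-1/2}(n^{-2/15}+h)=O(n^{-1/30})$, it follows that, uniformly on $[0,1]$,

$$U_j=\rho(x)\Gamma_j(x)+O_p(n^{-1/30}),\qquad\Gamma_j(x)=h^{-1/2}\int_0^1K_j\Big(\frac{t-x}h\Big)d\tilde W(t).$$

By the same identity, $|\Gamma_j(x)|$ is at most $Ch^{-1/2}$ times the oscillation of $\tilde W$ on $[x-h,x+h]\cap[0,1]$. Hölder continuity makes this $O_p(h^{-1/10})$ uniformly on $[0,1]$. Brownian scaling makes it $O_p(1)$ uniformly on $[0,h]\cup[1-h,1]$. Thus (A.4) is $O_p(1)$ on these two end intervals, and they do not affect the limit because $d_n\to\infty$.

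On $[h,1-h]$, (A.3) and the Lipschitz property of $f_1$ give $p_0=1/f_1+O_p(h)$ and $p_1=O_p(h)$ uniformly. Therefore, uniformly there,

$$\frac{p_0U_0+p_1U_1}{v(x)}=\zeta(x/h)+O_p(n^{-1/30}),\qquad\zeta(t)=\frac{\Gamma_0(ht)}{\|K\|_2}. \tag{A.6}$$

On $[1,h^{-1}-1]$, the process $\zeta$ is stationary Gaussian with covariance

$$1-\frac1{2\|K\|_2^2}\int\{K(u+t)-K(u)\}^2du.$$

This vanishes for $|t|\ge2$. Since $K(\pm1)=0$, the kernel is Lipschitz on the whole line, and dominated convergence gives the expansion $1-\lambda t^2/2+o(t^2)$. Apply Theorem A.1 with $L=h^{-1}-2$. Its normalizing constants differ from $a_n$ and $d_n$ by $O(h)$. This proves (2.4) for $\tilde m_*$, and part (i) transfers it to $\hat m_*$. □

### A.5 Two counterexamples

In both examples $f\equiv1$, the errors are normal, $h=n^{-1/5}$ and $K(\pm1)=0$. All assumptions of WY hold. By Theorem 2(i), it is enough to consider $\tilde m_*$.

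*The bias cannot be omitted from (2.4).* Take $\sigma\equiv1$ and $m_1(x)=x^2-1/3$. Then (A.5) has no remainder, and (A.3) gives $\sqrt{nh}\,\beta_n/v\to\kappa=\mu_2/\|K\|_2>0$ in probability, uniformly on $[h,1-h]$. By (A.6),

$$M_n(\tilde m_*,0)\ge\sup\zeta+\kappa-o_p(1).$$

Now $\sup|\zeta|=d_n+o_p(1)$, and by symmetry $\sup\zeta=\sup|\zeta|$ with probability at least $1/2$. So for every $z$,

$$\limsup_nP\big[a_n\{M_n(\tilde m_*,0)-d_n\}<z\big]\le1/2.$$

For large $z$ this is less than $\exp(-2e^{-z})$.

*Continuity of $v$ is not enough for (2.4).* Take $m\equiv0$, so that $\beta_n=0$. Let $\sigma=\sigma(x_1)$ range over the positive continuous functions on $[0,1]$, which form a Baire space under the supremum norm. Here $v=\|K\|_2\sigma$. Write $M_n[\sigma]$ for $M_n(\tilde m_*,0)$. For fixed $\mathbf X_i$ and $\varepsilon_i$, it is lower semicontinuous in $\sigma$. By Fatou's lemma, the sets

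$$F_k=\{\sigma:P(M_n[\sigma]\le d_n)\ge1/10\text{ for all }n\ge k\}$$

are closed.

Suppose that (2.4) held for every $\sigma$. Since $e^{-2}>1/10$, the $F_k$ would cover the space, and some $F_k$ would have an interior point. That $F_k$ would contain a Lipschitz $\sigma$ and, for some $\delta\in(0,1)$, every $\phi\sigma$ with $\phi$ continuous and $1-\delta\le\phi\le1$. By Theorem 2, $M_n[\sigma]/d_n\to1$ in probability. Fix $n\ge k$ with $P\{M_n[\sigma]>(1-\delta)d_n\}>9/10$.

Choose such functions $\phi_j$ equal to $1-\delta$ at the first $j$ rationals of $D$, and equal to 1 outside a set of measure $1/j$. With probability tending to one as $j\to\infty$, replacing $\sigma$ by $\phi_j\sigma$ leaves the data unchanged, while it multiplies $v$ by $1-\delta$ at those rationals. The smoother is continuous wherever its denominator is nonzero, so the supremum defining $M_n[\sigma]$ may be taken over the rationals of $D$. Hence $P(M_n[\phi_j\sigma]>d_n)>9/10$ for large $j$, which contradicts $\phi_j\sigma\in F_k$.

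## References

Bickel, P.J. and Rosenblatt, M. (1973) On some global measures of the deviations of density function estimates. *Ann. Statist.*, **1**, 1071–1095.

Dümbgen, L., van de Geer, S.A., Veraar, M.C. and Wellner, J.A. (2010) Nemirovski's inequalities revisited. *Amer. Math. Monthly*, **117**, 138–160.

Gregory, K., Mammen, E. and Wahl, M. (2021) Statistical inference in sparse high-dimensional additive models. *Ann. Statist.*, **49**, 1514–1536.

Härdle, W. (1989) Asymptotic maximal deviation of M-smoothers. *J. Multivariate Anal.*, **29**, 163–179.

Härdle, W. (1990) *Applied Nonparametric Regression*. Cambridge: Cambridge University Press.

Hastie, T.J. and Tibshirani, R.J. (1990) *Generalized Additive Models*. London: Chapman and Hall.

Horowitz, J., Klemelä, J. and Mammen, E. (2006) Optimal estimation in additive regression models. *Bernoulli*, **12**, 271–298.

Horowitz, J.L. and Mammen, E. (2004) Nonparametric estimation of an additive model with a link function. *Ann. Statist.*, **32**, 2412–2443.

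Huang, J.Z. (2003) Local asymptotics for polynomial spline regression. *Ann. Statist.*, **31**, 1600–1635.

Kim, D. and Choi, C. (2026) Simultaneous inference for additive regression. arXiv:2610.41442.

Leadbetter, M.R., Lindgren, G. and Rootzén, H. (1983) *Extremes and Related Properties of Random Sequences and Processes*. New York: Springer-Verlag.

Linton, O.B. (1997) Efficient estimation of additive nonparametric regression models. *Biometrika*, **84**, 469–473.

Mammen, E., Linton, O. and Nielsen, J. (1999) The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.*, **27**, 1443–1490.

Mammen, E. and Park, B.U. (2005) Bandwidth selection for smooth backfitting in additive models. *Ann. Statist.*, **33**, 1260–1294.

Newey, W.K. (1997) Convergence rates and asymptotic normality for series estimators. *J. Econometrics*, **79**, 147–168.

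Stone, C.J. (1985) Additive regression and other nonparametric models. *Ann. Statist.*, **13**, 689–705.

Wang, J. and Yang, L. (2009) Efficient and fast spline-backfitted kernel smoothing of additive models. *Ann. Inst. Statist. Math.*, **61**, 663–690.

Wang, L. and Yang, L. (2007) Spline-backfitted kernel smoothing of nonlinear additive autoregression model. *Ann. Statist.*, **35**, 2474–2503.
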